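# Sparsity Characterizes List Learning under Unknown Attribute Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of a Boolean function when each of $n$ attributes is recorded through its own unknown noisy channel. The data do not identify an accurate classifier, so the learner returns a list that must contain one. Cheraghchi et al. (2021) asked whether sparse threshold functions can be learned in this sense, which families of functions can be, and what happens under correlated noise. We answer these questions for all families closed under renaming of variables. Under independent noise, the list size can be made independent of $n$, for every input distribution, exactly when the number of relevant variables is bounded. Our learner uses $O(\log n)$ examples, and runs in $O(n\log n)$ time on sparse threshold functions. The optimal list size is $2^{2^{\Theta(d)}}$ for decision trees of depth $d$. It is $2^{2^{\Theta(k)}}$ for functions of $k$ variables when the channels may be asymmetric and sufficiently noisy. Under correlated noise, only constant functions admit lists of bounded size.

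## 1 Introduction

A scientific study often seeks the rule that links an outcome to the true values of many attributes, while the data hold only error-prone measurements of them. For example, a trait may be determined by a few genetic markers among millions, each typed by an assay with its own error rates. A rule fitted to the assay results need not hold for the markers. Known error rates can be corrected for. With unknown rates, however, a poorly measured cause can look exactly like a well measured bystander, and no amount of data yields an accurate rule (Goldman and Sloan, 1995).

Cheraghchi et al. (2021) proposed to return a short *list* of rules, one of which is accurate. They gave such a learner for sparse conjunctions of pairwise independent attributes. Besides asking whether the independence can be dropped, they posed three problems (their Questions 2–4):

- Are sparse threshold functions list learnable?
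- What condition is necessary and sufficient for list learnability under product noise?
- Which families are list learnable when the noise is not a product?

We answer the first, and settle the other two for every family closed under renaming of variables. The deciding quantity is the number $k$ of relevant variables. Every function of $k$ variables can be learned, under every distribution, with a list whose size does not depend on the number of attributes. Conversely, the renamings of any one function with $k$ relevant variables require $2^{\Omega(k)}$ hypotheses.

Our list has size doubly exponential in $k$. We prove that this is unavoidable for general binary channels, even when the target is a parity.

Section 2 sets up the model. Section 3 states the characterization and the bounds on list size. Section 4 presents the learner and its finite-sample guarantee. The longer proofs are in the appendices.

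**Related Work.** Attribute noise was introduced by Shackelford and Volper (1988), who learn $k$-DNF by inverting a known channel. Decatur and Gennaro (1995) allow a separate known rate for each attribute, and Bshouty et al. (2003) treat uniformly distributed inputs. Goldman and Sloan (1995) learn conjunctions with one unknown common rate, and prove the impossibility result for unequal rates.

*List learning* with attribute noise is due to Cheraghchi et al. (2021), which is the closest work to ours. In addition to their algorithm, they prove exponential lower bounds for conjunctions and for noise-sensitive symmetric functions. These bounds pair each attribute with a noisy twin. Theorem 3.4 builds on that construction, with an analysis that applies to every function.

*Boosting* drives our upper bound. We use the capped weights of Domingo and Watanabe (2000), the moving margin of Servedio (2003), and monomials as weak hypotheses, as in Jackson (1997). What we add is that each weak hypothesis can be located without knowing the channel of any attribute that has not yet been used.

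## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\chi_A(x)=\prod_{i\in A}x_i$. For other vectors, $a_A=\prod_{i\in A}a_i$. A variable is *relevant* to $f$ if flipping it changes $f$ at some point. A *$k$-junta* has at most $k$ relevant variables.

### 2.1 Problem Setting

The clean attributes $X\in\{\pm1\}^n$ follow an arbitrary distribution $D$, and the label is $Y=f(X)\in\{\pm1\}$ for some $f$ in a family $\mathcal C$. The learner sees independent copies of $(W,Y)$, where $W\in\{\pm1\}^n$ is a noisy record of $X$.

**Assumption 2.1 (product noise).** Given $X$, the $W_i$ are independent, and
$$\mathbb E[W_i\mid X]=a_i+b_iX_i,\qquad |a_i|+b_i\le1,\qquad b_i\ge\rho>0.$$

The learner knows $\rho$, but neither the *offsets* $a_i$ nor the *gains* $b_i$. The assumption says that the false positive and false negative rates of each attribute sum to at most $1-\rho$.

The model of Cheraghchi et al. is the *symmetric* case $a_i=0$, in which each bit is flipped with probability at most $\nu=(1-\rho)/2$. We also consider *correlated* noise, where $W_i=X_i\zeta_i$ for an arbitrary random sign vector $\zeta$, independent of $X$, with $\Pr(\zeta_i=-1)\le\nu$.

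An *instance* consists of $D$, $f$ and the noise. Its *observed law* is the law of $(W,Y)$. A hypothesis $h$ is judged on clean inputs, by $\mathrm{err}(h)=\Pr(h(X)\ne Y)$. An *$\varepsilon$-net* for a law $P$ is a set of hypotheses that contains one of error at most $\varepsilon$ for each instance with observed law $P$.

Let $\ell_n(\mathcal C,\varepsilon,\rho)$ be the least $L$ such that every observed law on $n$ attributes has an $\varepsilon$-net of size at most $L$. Define $\ell^{\rm sym}_n(\mathcal C,\varepsilon,\nu)$ and $\ell^{\rm corr}_n(\mathcal C,\varepsilon,\nu)$ likewise for symmetric and correlated noise. As in Cheraghchi et al., the list size should depend only on the accuracy and the noise bound. Thus $\mathcal C$ is *list learnable* if $\sup_n\ell_n(\mathcal C,\varepsilon,\rho)<\infty$ for all $\varepsilon,\rho>0$.

For a function $f$, let $\mathcal C_f$ consist of all functions obtained by placing the relevant variables of $f$ on distinct attributes, among any number of attributes.

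**Assumption 2.2 (closure under renaming).** If $f\in\mathcal C$, then $\mathcal C_f\subseteq\mathcal C$.

This holds for conjunctions, threshold functions, parities, decision trees and formulas, with or without size bounds. We need it only for the necessity part of the characterization.

**Applications.** From a list of size $L$, empirical risk minimization on $O(\varepsilon^{-1}\log L)$ clean examples selects a hypothesis of error $O(\varepsilon)$. This is semi-verified learning in the sense of Charikar et al. (2017). A bounded list therefore means that the number of carefully measured examples need not grow with the number of attributes.

### 2.2 Polynomial Threshold Representations

For $1\le d\le k$ and $\Lambda\ge1$, let $\mathcal P(k,d,\Lambda)$ be the family of functions $f$ that satisfy $f(x)p(x)\ge1$ for all $x$, for some polynomial $p=\sum_Ap_A\chi_A$ with at most $k$ variables, degree at most $d$, and *weight* $\sum_A|p_A|\le\Lambda$. Three standard examples follow.

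- A $k$-junta lies in $\mathcal P(k,k,2^{k/2})$. Take $p=f$ and use Parseval's identity.
- A decision tree of depth $d$ lies in $\mathcal P(2^d,d,2^d)$, since the indicator of each leaf has weight one.
- A threshold function of $k$ variables lies in $\mathcal P(k,1,(k+2)!)$. Indeed, the constraints $f(x)p(x)\ge1$ have a $\pm1$ matrix of rank $k+1$, and Cramer's rule bounds each coordinate of a vertex by $(k+1)!$.

## 3 Identification

We now determine when the observed law narrows the answer down to boundedly many hypotheses.

**Theorem 3.1.** *Under Assumption 2.2, the following are equivalent.*

1. *For some $k$, every member of $\mathcal C$ is a $k$-junta.*
2. *$\mathcal C$ is list learnable under product noise.*
3. *$\sup_n\ell_n^{\rm sym}(\mathcal C,\varepsilon,\nu)<\infty$ for some $\nu\in(0,1/2)$ and some $0<\varepsilon\le\nu/512$.*

We begin with targets that equal a single attribute, then give the general bounds, and finally drop the independence of the noise.

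**Lists for a single relevant attribute.** Already here, a short list must use hypotheses outside the family.

**Proposition 3.2.** *Let $\mathcal C=\{x_1,\dots,x_n\}$ and $\varepsilon<\nu<1/2$. Under symmetric noise, there is an observed law whose only $\varepsilon$-net inside $\mathcal C$ is $\mathcal C$ itself.*

*Proof.* In instance $s$, let $X_s=Y$ be uniform, and let the other attributes be independent copies of $Y$ flipped with probability $\nu$. The channel flips attribute $s$ with probability $\nu$ and leaves the rest unchanged. For every $s$, the record $W$ consists of $n$ independent noisy copies of $Y$. In instance $s$, each $x_j$ with $j\ne s$ has error $\nu$. ∎

For this law, the majority of $O(\rho^{-2}\log(1/\varepsilon))$ attributes is accurate in all $n$ of these instances. Many rival explanations can thus be combined into a good predictor, even though none of them can be ruled out.

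**Lists in the general case.** The same effect occurs for every sparse function.

**Theorem 3.3.** *Let $\alpha=(\rho/2)^d/\Lambda$ and $\varepsilon\in(0,1)$. For every $n$,*
$$\ln\ell_n\big(\mathcal P(k,d,\Lambda),\varepsilon,\rho\big)=O\!\left(\frac d{\alpha^2}\,\ln\frac4\varepsilon\,\ln\frac k{\alpha\varepsilon}\right).$$
*In particular, $\ln\ell_n\le(2/\rho)^{O(k)}\ln^2(4/\varepsilon)$ for $k$-juntas.*

This follows from the algorithmic guarantee in Theorem 4.1. The converse, proved in Appendix B, requires no structure of the target.

**Theorem 3.4.** *Let $f$ have exactly $k\ge1$ relevant variables, let $\nu\in(0,1/2)$, and let $m\ge1$ be an integer. If $n\ge k2^m$ and $\varepsilon\le\frac1{64}(\nu2^{-m-2})^{2^{m-1}}$, then*
$$\ell_n^{\rm sym}(\mathcal C_f,\varepsilon,\nu)\ge\tfrac14e^{km/16}.$$

*Proof of Theorem 3.1.* Theorem 3.3 gives $1\Rightarrow2$. Symmetric noise is a special case of product noise, so $2\Rightarrow3$. Theorem 3.4 with $m=1$ gives $3\Rightarrow1$. ∎

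Two further consequences follow. First, a decision tree of depth $d$ can have at least $2^{d-1}$ relevant variables. For fixed $\nu$ and $\varepsilon\le\nu/512$, the optimal list size for these trees is therefore $2^{2^{\Theta(d)}}$, already under symmetric noise.

Second, Cheraghchi et al. left open whether functions of $O(\log n)$ variables admit polynomial lists. Fix $\nu$, and take $\varepsilon=1/n$ and $m=\lfloor\frac12\log_2\log_2n\rfloor$ in Theorem 3.4. The renamings of *any* function with $\Theta(\log n)$ relevant variables then need $n^{\Omega(\log\log n)}$ hypotheses. Hence no bound polynomial in $n$ and $1/\varepsilon$ exists.

**Optimal list size for juntas.** For general channels, the double exponential in Theorem 3.3 is also necessary as a function of $k$.

**Theorem 3.5.** *Let $\mathcal C$ be the parities of at most $k$ variables, and let $\varepsilon\le1/32$ and $\rho\le1/150$. There are absolute constants $c_0,k_0>0$ such that, for $k_0\le k\le\sqrt n$,*
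$$\ln\ell_n(\mathcal C,\varepsilon,\rho)\ge c_0\min\left\{2^{k/4},\ \frac{k\ln n}{\ln\ln n}\right\}.$$

The proof is in Appendix C. For fixed $\varepsilon$ and $\rho$ in this range, Theorems 3.3 and 3.5 give
$$\sup_n\ell_n(k\text{-juntas},\varepsilon,\rho)=2^{2^{\Theta(k)}}.$$
They also locate the limit of polynomial lists. Lists of size $\mathrm{poly}(n)$ exist when $k$ is at most a small multiple of $\log\log n$, and do not exist when $k/\log\log n\to\infty$.

**Sensitivity Analysis on Independent Noise.** Bounded lists disappear once the errors may be correlated, however small their rate.

**Theorem 3.6.** *Let $f$ have exactly $k\ge1$ relevant variables. If $\nu\in(0,1/2)$, $n\ge2k$ and $\varepsilon\le\nu/256$, then*
$$\tfrac14\exp\!\big(k\lfloor\log_2(n/k)\rfloor/16\big)\le\ell_n^{\rm corr}(\mathcal C_f,\varepsilon,\nu)\le n^k.$$
*Hence a family closed under renaming is list learnable under correlated noise if and only if all its members are constant.*

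The upper bound lists all of $\mathcal C_f$, and the lower bound is proved in Appendix B.

Each of our lower bounds $L$ comes from a random instance, with a fixed observed law, for which any given hypothesis is accurate with probability at most $1/L$. A randomized learner that succeeds with probability $1/2$ therefore needs $L/2$ hypotheses, whatever its sample size.

## 4 Methods

The learner builds a polynomial one monomial at a time. When an attribute is first used, the learner guesses its channel and whether it occurs in the target polynomial. Each sequence of guesses yields one hypothesis. The data select the attributes, so no guess ranges over $[n]$.

The parameters are
$$\alpha=\frac{(\rho/2)^d}{\Lambda},\quad\eta=\frac\alpha8,\quad\beta=\frac{\alpha^2}{16},\quad T=\left\lceil\frac{\ln(4/\varepsilon)}\beta\right\rceil,\quad\tau=\frac\varepsilon T,\quad\kappa=\frac{\rho\tau}{8k}.$$
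Fix a set $\mathcal N$ of at most $6/\kappa^2$ pairs in the triangle $\{|a|+b\le1,\ b\ge\rho\}$ that approximates every point of the triangle to within $\kappa$ in both coordinates.

### 4.1 Estimating Correlations from Noisy Examples

Let $R\subseteq[n]$ have at most $k$ elements, with guessed channels $(\tilde a_i,\tilde b_i)\in\mathcal N$. For a function $F(v,y)$ on $\{\pm1\}^n\times\{\pm1\}$, define
$$\tilde F(w,y)=\sum_{x\in\{\pm1\}^R}F\big((x,w_{-R}),y\big)\prod_{i\in R}\frac{1+x_iu_i}2,\qquad u_i=\frac{w_i-\tilde a_i}{\tilde b_i}.\tag{1}$$
Here $(x,w_{-R})$ agrees with $x$ on $R$ and with $w$ elsewhere. This is the usual inversion of a known channel. We apply it only on $R$, because its variance can grow exponentially in the number of inverted attributes.

### 4.2 Boosting with Guessed Channels

Let $\omega(s)=\min\{1,e^{-s}\}$. A branch of the algorithm stores a polynomial $g$, the set $J$ of attributes used so far, a subset $R\subseteq J$, and a guessed channel for each $i\in J$. Initially $g=0$ and $J=R=\emptyset$.

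In round $t=0,\dots,T-1$, draw a fresh batch of $M$ examples. Every branch then does the following.

1. For each $A\subseteq[n]$ with $|A|\le d$, put
$$F_A(v,y)=\omega\big(yg(v)+(T-t)\beta\big)\,y\,\chi_A(v),$$
and let $\hat c_A$ be the batch average of $\tilde F_A$. Select an $A$ that maximizes $|\hat c_A|$.
2. Branch over all subsets $B\subseteq A$ and signs $\sigma\in\{\pm1\}$. For each $i\in B\setminus J$, also branch over its channel in $\mathcal N$ and over whether to add $i$ to $R$. Discard branches with $|R|>k$.
3. Set $g\leftarrow g+\eta\sigma\chi_B$ and $J\leftarrow J\cup B$.

Each final branch outputs $\operatorname{sign}\tilde G(x)$. Here $\tilde G$ is the multilinear polynomial $g$ evaluated at $x_i$ for $i\in R$ and at $\tilde a_i+\tilde b_ix_i$ for $i\in J\setminus R$.

### 4.3 Consistency

**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1)$, and set*
$$L=(7/\kappa)^{2dT},\qquad M=\left\lceil8(2/\rho)^{2k}\tau^{-2}\ln\frac{2TL(n+1)^d}\delta\right\rceil.$$
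*The algorithm uses $TM$ examples and $LM(n+1)^d2^k\,\mathrm{poly}(k,T)$ arithmetic operations, and returns at most $L$ hypotheses. Under Assumption 2.1, with probability at least $1-\delta$, these form an $\varepsilon$-net of the observed law for the family $\mathcal P(k,d,\Lambda)$.*

Appendix A gives the proof. Since $\alpha\le\rho/2$, the value of $\ln L$ gives Theorem 3.3.

For fixed $k,\varepsilon,\rho,\delta$, all $k$-juntas are list learned from $O(\log n)$ examples. Threshold functions have $d=1$, so their running time is $O(n\log n)$. This answers the question on sparse threshold functions in its algorithmic form as well.

## 5 Conclusion

For families closed under renaming, list learnability under unknown product noise is equivalent to a bound on the number of relevant variables. Under correlated noise, it is equivalent to being constant. The doubly exponential list size of our learner is necessary for decision trees under symmetric noise, and for juntas under general channels with a small constant $\rho$.

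Two questions remain open. For $k$-juntas under *symmetric* noise, our bounds on the logarithm of the list size are $\Omega(k)$ and $2^{O(k)}$, and they do not match. We also give no characterization for families that violate Assumption 2.2.

## A Consistency of the Learner

We prove Theorem 4.1. A branch has at most $2^{d+1}(12/\kappa^2)^d\le(7/\kappa)^{2d}$ children per round. This gives the list size, and the operation count follows from (1).

**Concentration.** We have $|F_A|\le1$ and $\frac12|1+u|+\frac12|1-u|=\max\{1,|u|\}$. Hence $|\tilde F_A|\le(2/\rho)^k$.

The branches present at round $t$ depend only on earlier batches. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|\hat c_A-\mathbb E\tilde F_A(W,Y)|\le\tau/2\tag{2}$$
for all rounds, branches and sets $A$. This event is defined by the observed law alone. We assume from now on that it holds.

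**The correct branch.** Fix any instance with this observed law. Let $p$ represent its target, and let $S$ be the set of variables of $p$. Define $Z_i=X_i$ for $i\in S$ and $Z_i=W_i$ otherwise. Then $Y$ is a function of $Z$. Given $Z$, the $W_i$ with $i\in S$ are independent with means $a_i+b_iZ_i$.

We follow a branch on which $R=J\cap S$ and every guessed channel is within $\kappa$ of the truth. Its choices of $B$ and $\sigma$ are specified below.

At round $t$, let $V$ agree with $X$ on $R$ and with $W$ elsewhere. The vectors $V$ and $Z$ can differ only on $S\setminus R$, which is disjoint from $J$. Hence $g(V)=g(Z)$. Write
$$\omega_t=\omega\big(Yg(Z)+(T-t)\beta\big),\qquad c_A=\mathbb E[\omega_tY\chi_A(V)]=\mathbb EF_A(V,Y).$$

**Bias.** Condition on $X$ and on the coordinates of $W$ outside $R$. Taking expectations in (1) replaces each $u_i$ by
$$\bar u_i=(a_i+b_iX_i-\tilde a_i)/\tilde b_i,\qquad|\bar u_i-X_i|\le2\kappa/\rho.$$
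The weights $(1\pm\bar u_i)/2$ are thus within $2\kappa/\rho$, in $\ell_1$ norm, of the point mass at $X_i$. Their product over $R$ is within $(1+2\kappa/\rho)^k-1\le e^{\tau/4}-1\le\tau/2$ of the corresponding point mass. Together with (2), this gives $|\hat c_A-c_A|\le\tau$.

**A weak hypothesis.** In $p$, substitute $V_i$ for $i\in R$ and $(V_i-a_i)/b_i$ for $i\in S\setminus R$. The result is a polynomial $p'(V)$ of degree at most $d$ and weight at most $\Lambda(2/\rho)^d=1/\alpha$. It satisfies $\mathbb E[p'(V)\mid Z]=p(X)$. Since $\omega_tY$ is a function of $Z$ and $Yp(X)\ge1$,
$$\mathbb E\omega_t\le\mathbb E[\omega_tYp(X)]=\mathbb E[\omega_tYp'(V)]\le\alpha^{-1}\max_{|A|\le d}|c_A|.$$
So the selected set $A$ has $|c_A|\ge\alpha\mathbb E\omega_t-2\tau$.

Because $|a_i|+b_i\le1$, the function $\mathbb E[\chi_A(V)\mid Z]$ is a combination of the $\chi_B(Z)$, $B\subseteq A$, of weight at most one. Some $B\subseteq A$ and some sign $\sigma$ therefore satisfy
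$$\sigma\,\mathbb E[\omega_tY\chi_B(Z)]\ge\alpha\mathbb E\omega_t-2\tau.\tag{3}$$
We follow this choice.

**Potential.** Let $\varphi(s)=e^{-s}$ for $s\ge0$ and $\varphi(s)=1-s$ for $s<0$. This function is positive and convex, and $\varphi'=-\omega$.

Since $\ln\omega$ is 1-Lipschitz, $|\omega(s+u)-\omega(s)|\le2|u|\omega(s)$ for $|u|\le1$. Integrating gives
$$\varphi(s+u)\le\varphi(s)-\omega(s)u+\omega(s)u^2\qquad(|u|\le1).$$

Let $g_t$ be the polynomial after $t$ rounds, and put $\Phi_t=\mathbb E\varphi(Yg_t(Z)+(T-t)\beta)$. One round changes the argument by $u=\eta\sigma Y\chi_B(Z)-\beta$, and $|u|\le2\eta\le1$. By (3),
$$\Phi_{t+1}\le\Phi_t+(-\eta\alpha+\beta+4\eta^2)\,\mathbb E\omega_t+2\eta\tau=\Phi_t+2\eta\tau.$$
Since $\Phi_0=e^{-T\beta}\le\varepsilon/4$, we obtain $\Phi_T\le\varepsilon/4+2\eta\varepsilon\le\varepsilon/2$.

**Error on clean inputs.** Let $G(X)=\mathbb E[g_T(Z)\mid X]$. Jensen's inequality gives $\mathbb E\varphi(YG(X))\le\varepsilon/2$.

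By independence and multilinearity, $G$ equals $\tilde G$ with the true channels in place of the guesses. Each of the $T$ monomials has at most $d$ factors in $[-1,1]$, and each factor changes by at most $2\kappa$. Hence $|G-\tilde G|\le2\kappa d\eta T\le1/2$.

A mistake of $\operatorname{sign}\tilde G$ therefore implies $YG(X)\le1/2$, and so $\varphi(YG(X))\ge e^{-1/2}>1/2$. By Markov's inequality, the error is at most $\varepsilon$. ∎

## B Lower Bounds for Every Function

We prove Theorems 3.4 and 3.6 together. Regard $f$ as a function of its $k$ relevant variables. We use $k$ groups of attributes, each indexed by $v\in\{0,1\}^m$. Any remaining attributes are constant and noiseless.

**Two gadgets.** For each $s\in\{0,1\}^m$, we define independent random sign vectors $\xi^s$ and $\zeta^s$, indexed by $v$.

- *Product gadget.* Let $\mu=\nu2^{-m-2}$. Toss one coin of bias $\mu$ for each $v$. The coins with $v\ne s$ flip the entries of $\xi^s$, and coin $s$ flips entry $s$ of $\zeta^s$.
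- *Correlated gadget.* Let $\mu=\nu/(4m)$. For each $l\in[m]$, toss two coins of bias $\mu$. The first flips all entries of $\xi^s$ with $v_l\ne s_l$. The second flips all entries of $\zeta^s$ with $v_l=s_l$.

In both gadgets $\xi^s_s=1$, the law of the entrywise product $\xi^s\zeta^s$ does not depend on $s$, and each entry of $\zeta^s$ is $-1$ with probability at most $\nu$.

Call the product gadget *touched* if any of its coins fires, and the correlated gadget touched if any of its first coins fires. This has probability at most $\nu/4\le1/8$. An untouched gadget has $\xi^s\equiv1$ for every $s$.

Finally, for each $l\in[m]$, the pattern $\xi^s_v=(-1)^{v_l+s_l}$ has probability at least $p_0$, where
$$p_0=\tfrac12\mu^{2^{m-1}}\ \text{(product)},\qquad p_0=\frac{\nu}{8m}\ \text{(correlated)}.$$
In both theorems, the assumption on $\varepsilon$ implies $\varepsilon\le p_0m/32$.

**Instances.** For each $i\in[k]$, fix an edge of $\{\pm1\}^k$ in direction $i$ along which $f$ changes. Draw $I$ uniformly from $[k]$, and let $U$ be a uniform endpoint of edge $I$.

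For $s=(s_1,\dots,s_k)\in(\{0,1\}^m)^k$, use an independent gadget in each group and set
$$X_{i,v}=U_i\,\xi^{s_i}_v,\qquad W_{i,v}=X_{i,v}\,\zeta^{s_i}_v,\qquad Y=f(X_{1,s_1},\dots,X_{k,s_k})=f(U).$$
All these instances have the same observed law.

**Coupled test points.** Fix a hypothesis $h$. Draw $s$ uniformly, and independently toss the coins of all groups once. For each $(i,l)\in[k]\times[m]$, form a test point as follows.

- Take the endpoint $U$ of edge $i$ with $U_i=(-1)^{s_{i,l}}$, and give the point the label $f(U)$.
- Set group $i$ to $v\mapsto(-1)^{v_l}$.
- Generate the other groups from $U$ and the shared coins.

Let $H$ be the number of test points that $h$ gets wrong.

Given $s$, test point $(i,l)$ has the law of $X$ conditioned on three things: $I=i$, the stated value of $U_i$, and pattern $l$ in group $i$. These $km$ conditioning events are disjoint, and each has probability at least $p_0/(2k)$. If $\mathrm{err}(h)\le\varepsilon$ in instance $s$, it follows that
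$$\mathbb E[H\mid s]\le2k\varepsilon/p_0\le km/16.$$
Let $\mathcal E$ be the event that $H\le km/8$ and at most $k/2$ groups are touched. For every such $s$, Markov's inequality gives $\Pr(\mathcal E\mid s)\ge1-\frac12-\frac14=\frac14$.

On the other hand, condition on the coins and on $s_i$ for the touched groups. This fixes every test point. For untouched $i$, the label of point $(i,l)$ is a bijective function of $s_{i,l}$, so these labels remain independent and uniform. If at most $k/2$ groups are touched, there are at least $km/2$ such labels. Hoeffding's inequality then gives $\Pr(\mathcal E)\le e^{-km/16}$.

Thus $h$ is accurate for at most a fraction $4e^{-km/16}$ of the instances. The product gadget gives Theorem 3.4. The correlated gadget with $m=\lfloor\log_2(n/k)\rfloor$ gives Theorem 3.6. ∎

## C The Doubly Exponential Lower Bound

We prove Theorem 3.5. As in Appendix B, we couple many test points so that they are jointly independent of their labels. Now a block of $4m$ attributes must support $2^m$ such points.

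### C.1 Simulating labelled blocks without labels

Let $m\ge2$, $K=2^m$ and $\lambda=1/100$. For $c=0,\dots,K$, choose $m$-element sets $B_c\subseteq\{1,\dots,2m\}$ and $B'_c\subseteq\{2m+1,\dots,4m\}$, all distinct. This is possible because $\binom{2m}m\ge K+1$.

Define laws on $\{\pm1\}^{4m}$ by their densities with respect to the uniform law:
$$q_c=1+\tfrac12(\chi_{B_c}+\chi_{B'_c}),\qquad q_{c,y}=(1+y\chi_{[4m]})\,q_c\quad(y=\pm1).$$
A block drawn from $q_{c,y}$ has parity $y$. For a signed measure $q$, write $\hat q(A)=\int\chi_A\,dq$.

A *type* is a pair $\theta=(\sigma,\sigma')$ of vectors in $\{\pm1\}^{4m}$. It defines the product channel $\mathsf M_\theta$ with offsets $a_i=\sigma_i/2$ and gains $b_i=\lambda(2+\sigma'_i)$.

A *restriction* is a vector $r\in\{*,+1,-1\}^{4m}$. The block $r(u)$ equals $u_i$ where $r_i=*$, and equals $r_i$ elsewhere.

**Lemma C.1.** *There is a law $\bar\mu$ on restrictions with the following property. For every $y=(y_0,\dots,y_K)\in\{\pm1\}^{K+1}$, there is a joint law of $(\theta,r)$ such that:*

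1. *$r$ has law $\bar\mu$;*
2. *for every $c$, if $U\sim q_c$ is independent of $(\theta,r)$, then $r(U)$ given $\theta$ has law $\mathsf M_\theta q_{c,y_c}$.*

*Proof.* For a signed measure $\mu$ on restrictions, let $\mu q$ denote the image of $\mu\otimes q$ under $(r,u)\mapsto r(u)$. On one coordinate, put
$$e_0=\tfrac12(\delta_{+1}+\delta_{-1}),\qquad e_1=\tfrac12(\delta_{+1}-\delta_{-1}),\qquad e_2=\delta_*-e_0.$$
For $B\subseteq A$, let $E_{A,B}$ be the product of $e_2$ on $B$, $e_1$ on $A\setminus B$, and $e_0$ elsewhere. Checking each coordinate gives
$$\widehat{E_{A,B}\,q}(A')=\mathbf 1\{A'=A\}\,\hat q(B).\tag{4}$$

The channel $\mathsf M_\theta$ is implemented by the probability measure
$$\mu_\theta=\bigotimes_i(e_0+a_ie_1+b_ie_2)=\sum_{B\subseteq A}a_{A\setminus B}\,b_B\,E_{A,B}.$$
Each factor gives mass at least $\lambda$ to $*$, and at least $1/6$ to each of $\pm1$. Therefore, pointwise,
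$$|E_{A,B}|\le(27/\lambda)^m\mu_\theta\qquad\text{when }|B|=m.\tag{5}$$

*Step 1: the law of $r$ given $\theta$.* By (4), the Fourier coefficient of $\mu_\theta q_{c,y_c}-\mu_\theta q_c$ at $A$ is $y_cz_{\theta,c}(A)$, where
$$z_{\theta,c}(A)=\sum_{B\subseteq A}a_{A\setminus B}\,b_B\,\hat q_c([4m]\setminus B).$$
Only three sets $B$ contribute: $[4m]$ and the complements of $B_c$ and $B'_c$. Each has at least $3m$ elements, so
$$\sum_A|z_{\theta,c}(A)|\le2(3\lambda)^{3m}(3/2)^m.$$

Each of these three sets contains $B_c$ or $B'_c$. Hence so does every $A$ with $z_{\theta,c}(A)\ne0$. For each $A$ containing one of them, fix $G_c(A)\in\{B_c,B'_c\}$ with $G_c(A)\subseteq A$. Summing over these $A$, define
$$\Delta_\theta=2\sum_{c=0}^Ky_c\sum_Az_{\theta,c}(A)\,E_{A,G_c(A)}=:\sum_{B\subseteq A,\ |B|=m}\gamma_\theta(A,B)\,E_{A,B}.$$
Since $K+1\le2^{m+1}$, we have $\sum|\gamma_\theta(A,B)|\le8(81\lambda^3)^m$. Thus
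$$(27/\lambda)^m\sum_{A,B}|\gamma_\theta(A,B)|\le8(2187\lambda^2)^m\le\tfrac12.\tag{6}$$

The measure $\Delta_\theta$ has total mass zero. By (5) and (6), $\mu_\theta+\Delta_\theta$ is a probability measure. We take it as the law of $r$ given $\theta$.

Since $\hat q_c(G_{c'}(A))=\frac12\mathbf 1\{c=c'\}$, identity (4) shows that $\Delta_\theta q_c$ has Fourier coefficients $y_cz_{\theta,c}(A)$. Hence $(\mu_\theta+\Delta_\theta)q_c=\mu_\theta q_{c,y_c}$, which is property 2.

*Step 2: the law of $\theta$.* Expectations in this step are over uniform types. Set $\bar\mu=\mathbb E\mu_\theta$, which does not depend on $y$. Define
$$\psi_{A,B}(\theta)=\prod_{i\in B}\frac{\sigma'_i}\lambda\prod_{i\in A\setminus B}2\sigma_i\prod_{i\notin A}(1-2\sigma'_i).$$
Checking each coordinate gives $\mathbb E[\psi_{A,B}(\theta)\mu_\theta]=E_{A,B}$. Also $|\psi_{A,B}|\le(27/\lambda)^m$ when $|B|=m$.

By (6), the linear operator
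$$(\mathcal H\pi)(\theta)=\sum_{A,B}\psi_{A,B}(\theta)\,\mathbb E_{\theta'}[\pi(\theta')\gamma_{\theta'}(A,B)]$$
has norm at most $1/2$ in the supremum norm. So the equation $\pi+\mathcal H\pi=1$ has a solution with $\|\pi-1\|_\infty\le1$. In particular, $\pi\ge0$. Moreover,
$$\mathbb E[\pi(\theta)(\mu_\theta+\Delta_\theta)]=\mathbb E[(\pi+\mathcal H\pi)(\theta)\,\mu_\theta]=\bar\mu.$$
Comparing total masses gives $\mathbb E\pi=1$. Drawing $\theta$ with density $\pi$ yields property 1. ∎

### C.2 Instances with a common observed law

Take $t\ge1$ groups, each with $N=2^K$ blocks of $4m$ attributes. To generate an example, draw an active group in $[t]$, an index $c\in[K]$ and a label $Y$, uniformly and independently. Then draw independent latent blocks $U_{g,j}$, with law $q_{c,Y}$ in the active group and $q_{0,+1}$ in the other groups.

An instance is specified by a type $\theta_{g,j}$ for every block and a *planted* index $j_g\in[N]$ for every group. In a planted block, $X_{g,j_g}=U_{g,j_g}$. Every other clean block $X_{g,j}$ is $U_{g,j}$ passed through $\mathsf M_{\theta_{g,j}}$. The label $Y$ is then the parity of the $4mt$ planted attributes.

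Let $\rho_0=2\lambda/3=1/150$. Planted attributes are recorded with offset $0$ and gain $\rho_0$. Any other attribute, whose type has parameters $(a_i,b_i)$, is recorded with gain $b'_i=\rho_0/b_i\in\{2/3,2/9\}$ and offset $-a_ib'_i$. These channels satisfy Assumption 2.1, since $|a_ib'_i|+b'_i=\frac32b'_i\le1$.

In every instance, the coordinates of $W$ are independent given the latent variables, with means $\rho_0U_i$. All instances therefore have the same observed law.

We choose an instance at random as follows.

1. Draw independent uniform signs $y_{g,c}$ for $g\in[t]$ and $c\in[K]$, and set $y_{g,0}=+1$.
2. Given these, draw the pairs $(\theta_{g,j},r_{g,j})$ independently, using Lemma C.1 for the vector $(y_{g,c})_{c=0}^K$.
3. Draw the indices $j_g$ uniformly and independently.

Write $\Omega=(y,\theta,(j_g)_g)$, which determines the instance. By property 1, the collection of all restrictions is independent of $y$.

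### C.3 A fixed hypothesis is rarely accurate

Fix $h$, and put $C=6^{4m}$. For $c=0,\dots,K$, let
$$Q^\circ_{g,c}=\bigotimes_{j=1}^N\mathsf M_{\theta_{g,j}}q_{c,y_{g,c}}.$$
Let $Q_{g,c}$ be the same product with factor $j_g$ replaced by $q_{c,y_{g,c}}$. Each factor of $Q^\circ_{g,c}$ gives every block probability at least $1/C$. Hence $Q_{g,c}\le CQ^\circ_{g,c}$.

**Coupled test points.** Draw fresh independent blocks $U^c_{g,j}\sim q_c$, and let
$$X^{g,c}=\big(r_{g,j}(U^c_{g,j})\big)_{j\in[N]}.$$
Obtain $V_g$ from $X^{g,0}$ by replacing block $j_g$ with a fresh draw from $q_{0,+1}$. Given $\Omega$, different groups are independent. By property 2, $X^{g,c}$ has law $Q^\circ_{g,c}$ and $V_g$ has law $Q_{g,0}$.

For $c\in[K]$, test point $(g,c)$ has $X^{g,c}$ in group $g$ and $V_{g'}$ in each other group $g'$. Let $F_g$ be the fraction of $c\in[K]$ for which $h$ disagrees with $y_{g,c}$ at this point. Let $F$ be the average of the $F_g$.

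The test points are jointly independent of $y$. So $KtF$ is binomial with parameters $Kt$ and $1/2$, and
$$\Pr(F\le1/4)\le e^{-Kt/8}.\tag{7}$$

**The effect of planting.** Let $\epsilon^\circ_g$ be the conditional mean of $F_g$ given $\Omega$ and $(V_{g'})_{g'\ne g}$. Thus $\epsilon_g^\circ$ is the probability that $h\ne y_{g,c}$ when $c\in[K]$ is uniform, group $g$ is drawn from $Q^\circ_{g,c}$, and the other groups are fixed to $V_{g'}$. Define $\epsilon_g$ in the same way with $Q_{g,c}$ in place of $Q^\circ_{g,c}$. Call $g$ *lucky* if $\epsilon^\circ_g-\epsilon_g>1/32$.

Fix values of $y$, $\theta$ and $V$. Under $Q^\circ_{g,c}$, let $\mathcal L_j$ be the likelihood ratio for planting at block $j$. The variables $\mathcal L_j-1$ are independent and centered, with second moments at most $C$. For any event $\mathcal A$, Bessel's inequality gives
$$\sum_j\big(\mathbb E[\mathbf 1_{\mathcal A}(\mathcal L_j-1)]\big)^2\le C.$$
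Apply this to the event that $h$ errs, and average over $c$ by Jensen's inequality. The sum of $(\epsilon^\circ_g-\epsilon_g)^2$ over the $N$ values of $j_g$ is then at most $C$. So at most $1024C$ values of $j_g$ make $g$ lucky. With $y,\theta,V$ fixed, the other planted indices do not affect whether $g$ is lucky.

Given $\Omega$, the law of $V$ is at most $C^t$ times $\bigotimes_gQ^\circ_{g,0}$. When $V$ is drawn from the latter law, the $j_g$ remain independent and uniform given $(y,\theta,V)$. For $N\ge1024C$, a union bound over sets of groups therefore gives
$$\Pr(\text{at least }t/16\text{ groups are lucky})\le(2C)^t(1024C/N)^{t/16}.\tag{8}$$

**Conclusion.** Condition an example on having active group $g$, index $c$ and label $y_{g,c}$. Its groups are then independent, with law $Q_{g,c}$ in group $g$ and $Q_{g',0}$ in each other group $g'$. The label equals $y_{g,c}$ with probability $1/2$, so
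$$\mathbb E\Big[\tfrac1t\sum_g\epsilon_g\ \Big|\ \Omega\Big]\le2\,\mathrm{err}(h).$$

Whether $g$ is lucky is determined by $\Omega$ and $(V_{g'})_{g'\ne g}$. Consequently, if $\mathrm{err}(h)\le1/32$,
$$\mathbb E\Big[\tfrac1t\sum_gF_g\mathbf 1\{g\text{ is not lucky}\}\ \Big|\ \Omega\Big]\le\tfrac2{32}+\tfrac1{32}=\tfrac3{32}.$$
This average is then at most $3/16$ with conditional probability at least $1/2$. In that case, either $F\le1/4$ or at least $t/16$ groups are lucky. By (7) and (8),
$$\Pr\big(\mathrm{err}(h)\le1/32\big)\le2e^{-Kt/8}+2(2C)^t(1024C\,2^{-K})^{t/16}.$$

We have $\ln C=O(m)$, $K=2^m$ and $(\ln2)/16>1/32$. So the right-hand side is at most $e^{-Kt/32}$ for all $t\ge1$, once $m$ exceeds an absolute constant. Every $\frac1{32}$-net for the common observed law thus has at least $e^{2^mt/32}$ members.

Given $k_0\le k\le\sqrt n$, choose
$$m=\min\{\lfloor k/4\rfloor,\ \lfloor\log_2\log_2\sqrt n\rfloor\},\qquad t=\lfloor k/(4m)\rfloor.$$
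Then $m$ is large enough if $k_0$ is. The targets have $4mt\le k$ variables, and the construction uses $4mtN\le k\sqrt n\le n$ attributes. The remaining attributes are constant and noiseless. Since $t\ge\max\{1,k/(8m)\}$,
$$2^mt=\Omega\!\left(\min\left\{2^{k/4},\ \frac{k\ln n}{\ln\ln n}\right\}\right),$$
which proves Theorem 3.5. ∎
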